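# The exact rate of equivalence of Principal Components and Quasi Maximum Likelihood estimators in Large Approximate Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the distance between the Principal Components and Quasi Maximum Likelihood estimators of the loadings in an approximate factor model for $n$ series observed over $T$ periods. When the likelihood has a diagonal or block-diagonal idiosyncratic covariance, their difference is the sum of three explicit terms, of orders $n^{-1}$, $(nT)^{-1/2}$ and $T^{-3/2}$, and a smaller remainder. We derive its limit distribution and show that the rate $\min(n,\sqrt{nT},T^{3/2})$ is attained along every sequence $n,T\to\infty$. For this likelihood, the rate $n$ stated by Barigozzi (2023) is therefore valid in general if and only if $n=O(T)$. We also obtain rates for likelihoods with a full covariance or a sparse precision matrix. The results allow for serial and cross-sectional dependence and extend to weaker factors.

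## 1 Introduction

Approximate factor models describe a large panel of time series through a few unobserved common variables. They are a standard tool in finance and macroeconomics (Chamberlain and Rothschild, 1983; Stock and Watson, 2002). The model is
$$x_{it}=\lambda_i'F_t+\xi_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,\tag{1}$$
where the loadings $\lambda_i$ and the factors $F_t$ are $r$-dimensional, and the idiosyncratic components $\xi_{it}$ may be weakly dependent over both $i$ and $t$.

The loadings are usually estimated by Principal Components (PC) or by Quasi Maximum Likelihood (QML). Bentler and Kano (1990) and Schneeweiss and Mathes (1995) study the closeness of the two methods in the population, and Liang et al. (2015) study it in samples. Bai (2003) and Bai and Li (2012, 2016) show that each estimator behaves, to first order, like least squares on the true factors. Cui and Xu (2026) obtain first-order results of this kind for nonlinear latent variable models.

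The strongest statement we know about the difference itself is Theorem 3 of Barigozzi (2023). Writing $\widehat\Lambda$ for the PC estimator and $\widetilde\Lambda$ for the QML estimator, it asserts that
$$n^{-1/2}\|\widetilde\Lambda-\widehat\Lambda\|=O_P(n^{-1}),\qquad \|\widetilde\lambda_i-\widehat\lambda_i\|=O_P(n^{-1}),\tag{2}$$
however $n$ and $T$ diverge. It is stated for a likelihood with a full idiosyncratic covariance. Corollary 2 of that paper states the row bound also for the diagonal likelihood used in practice.

In this paper we replace (2) with an expansion. For diagonal and block-diagonal likelihoods, $\widetilde\lambda_i-\widehat\lambda_i$ equals a deterministic term of order $n^{-1}$, plus random terms of orders $(nT)^{-1/2}$ and $T^{-3/2}$, plus a smaller remainder (Theorem 3). This has three consequences. First, it gives the limit distribution of the difference (Theorem 4). Second, the rate is sharp, and (2) is false for the diagonal likelihood when $n/T\to\infty$, even in a Gaussian model satisfying the assumptions under which it was stated (Theorem 5). Third, a closed-form two-step estimator reproduces all three terms, so it lies within $O_P(n^{-3/2})$ of QML when $n=O(T)$ (Corollary 1).

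In a second contribution we treat other specifications of the covariance (Theorems 1 and 2). With strong factors the results are as follows. In every case $n^{-1/2}\|\widetilde\Lambda-\widehat\Lambda\|$ is also bounded below by a multiple of $n^{-1}$.

| Covariance in the likelihood | Order of the difference | Holds for |
|---|---|---|
| Any class with bounded spectrum, if the noise matrix has norm $O_P(\sqrt{n+T})$ | $n^{-1}+T^{-1}$ | normalized matrix norm |
| Full, with bounded spectrum | exactly $n^{-1}$ | normalized matrix norm |
| Convex class of sparse precision matrices | $n^{-1}+T^{-1}$ | that norm and each row |
| Diagonal or block-diagonal | $n^{-1}+(nT)^{-1/2}+T^{-3/2}$, sharp | that norm and each row |

The main difficulty is that QML weights the series by estimated precisions that are correlated with the noise. Bai and Liao (2013) point out that norm bounds on the weights are too crude to control this effect, and give conditions under which it is negligible to first order. Here we compute it, with no restriction on $n/T$ when the factors are strong.

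Section 2 gives the assumptions, and Sections 3 and 4 define the estimators. Section 5 contains the rates and the expansion. Section 6 gives the limit distribution and proves sharpness. Section 7 concludes. Proofs are in the Appendix.

## 2 Model and Assumptions

In matrix form, (1) is $X=F\Lambda'+\Xi$, where $X$ and $\Xi$ are $T\times n$ and $\Xi$ has rows $\xi_t'$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The matrices $M_F$ and $M_\Lambda$ project onto the orthogonal complements of the columns of $F$ and $\Lambda$. Positive constants $c,C,M$ do not depend on $i,n,T$, and all limits are taken as $n,T\to\infty$.

**Assumption 1 (common component).**
(a) $r$ is fixed and $\|\lambda_i\|\le M$ for all $i$.
(b) For a sequence $s\le n$, the matrix $D=s^{-1}\Lambda'\Lambda$ converges to a limit with distinct positive eigenvalues.
(c) $\vartheta:=(\sqrt n+n/\sqrt T)/s\to0$.

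Barigozzi (2023) considers strong factors, $s=n$. In that case part (c) holds automatically. For $s=n^a$ it requires $a>1/2$ and $n^{1-a}/\sqrt T\to0$, a range like the one in which Bai and Ng (2023) develop inference for PC.

**Assumption 2 (idiosyncratic component, order $K$).**
(a) The $\xi_{it}$ have mean zero and $K$ finite moments, and $\Gamma=\mathbb E[\xi_t\xi_t']$ does not depend on $t$.
(b) For $2\le k\le K$,
$$|\mathrm{cum}(\xi_{i_1t_1},\dots,\xi_{i_kt_k})|\le\alpha_k(i_1,\dots,i_k)\,\beta_k(t_1,\dots,t_k),$$
where $\alpha_k$ and $\beta_k$ are nonnegative symmetric functions whose sums over all arguments but one are at most $M$.

For $k=2$, part (b) follows from Assumption 2(b) of Barigozzi (2023). For Gaussian errors nothing more is needed. For other errors, we use cumulant bounds in place of his high-level fourth moment condition. They hold, for example, if $\xi_{it}=\sum_{j,l}\psi_{ijl}\varepsilon_{j,t-l}$, where the innovations are centered and i.i.d. with $K$ moments and $|\psi_{ijl}|\le a_{ij}b_l$, with $(a_{ij})$ having bounded row and column sums and $(b_l)$ summable.

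**Assumption 3 (independence and identification).** $F$ and $\Xi$ are independent, $T^{-1}F'F=I_r$, and $D=\mathrm{diag}(d_1,\dots,d_r)$ with $d_1>\dots>d_r$.

Every estimator $L$ is normalized so that $L'L$ is diagonal with decreasing entries. Signs are chosen so that each column has a nonnegative inner product with the corresponding column of $\Lambda$.

Our results involve the two rates
$$\bar\rho=\frac1s+\frac n{sT},\qquad \rho=\frac1s+\frac1{\sqrt{sT}}+\frac n{sT^{3/2}}.\tag{3}$$

For a random matrix $V$ with $n$ rows $v_i'$, we write $V=O_R(a)$ if, with probability tending to one, $\|v_i\|\le a\chi\phi_i$ for all $i$, where $\chi=O_P(1)$ does not depend on $i$ and $\mathbb E\phi_i^2\le1$. This implies both kinds of bound in (2): $n^{-1/2}\|V\|_F=O_P(a)$, and $\|v_i\|=O_P(a)$ for any deterministic sequence of indices $i$.

## 3 Principal Component Analysis

Let $Y=X/\sqrt T$ and $S=Y'Y$. The PC estimator $\widehat\Lambda$ consists of the $r$ leading unit eigenvectors of $S$, multiplied by the square roots of their eigenvalues.

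We embed it in a family of weighted estimators. For a positive definite $n\times n$ matrix $W$, let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $YWY'$, with orthonormal eigenvectors $g_k$. For $\tau\in\{0,1\}$, define $L_\tau(W)$ as the normalized solution $L$ of
$$LL'=\sum_{k=1}^r\Big(1-\frac\tau{\nu_k}\Big)Y'g_kg_k'Y.\tag{4}$$
Then $\widehat\Lambda=L_0(I_n)$. Up to rotation, $L_0(W)$ is the weighted PC estimator of Choi (2012) and Bai and Liao (2013); see also Breitung and Tenhofen (2011).

## 4 Quasi Maximum Likelihood

We parametrize the Gaussian quasi-log-likelihood by the loadings $L$ and the idiosyncratic precision matrix $W$:
$$\ell(L,W)=-\frac T2\big\{\log\det\Sigma+\mathrm{tr}(S\Sigma^{-1})\big\},\qquad\Sigma=LL'+W^{-1}.\tag{5}$$

Some restriction on $W$ is necessary. Without one, (5) is unbounded when $S$ is singular. When $S$ is nonsingular, every $L$ with $S-LL'$ positive definite is a maximizer, including $\widehat\Lambda/2$. Barigozzi (2023) requires parameter values to obey the assumptions made on the true ones. His proof starts from the exact fit $\Sigma=S$, which is impossible when $n>T$, so we do not rely on it.

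Fix $\kappa>1$, and let $\mathcal W_\kappa$ be the set of symmetric matrices with eigenvalues in $[\kappa^{-1},\kappa]$. Given a nonempty closed set $\mathcal W\subseteq\mathcal W_\kappa$, the QML estimator $(\widetilde\Lambda,\widetilde W)$ is any global maximizer of (5) over $\mathbb R^{n\times r}\times\mathcal W$. One exists by compactness in $W$ and coercivity in $L$. The class $\mathcal W$ need not contain the true precision matrix.

Results for individual rows use one of two further assumptions.

**Assumption 4 (sparse precision).** $\mathcal W$ is deterministic and convex. Its elements vanish outside a common symmetric pattern with at most $q$ entries in each row, where $q$ is fixed.

This covers spherical, diagonal, block-diagonal and banded precision matrices. Let $\mathcal P$ set to zero the entries outside the pattern. For symmetric $R$, define
$$\Phi(R)=\arg\min_{W\in\mathcal W}\{\mathrm{tr}(WR)-\log\det W\},\qquad W_*=\Phi(\Gamma).\tag{6}$$

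**Assumption 5 (block-diagonal likelihood).** The series are divided into known groups of size at most $q$, with $q$ fixed, and $\mathcal W$ consists of all the corresponding block-diagonal matrices in $\mathcal W_\kappa$. The eigenvalues of $\mathcal P(\Gamma)$ lie in a fixed compact subset of $(\kappa^{-1},\kappa)$.

Assumption 5 implies Assumption 4. Under it, $\Phi$ truncates the eigenvalues of each diagonal block to $[\kappa^{-1},\kappa]$ and inverts the block, so $W_*=\mathcal P(\Gamma)^{-1}$. For $q=1$ we obtain the estimator of Bai and Li (2012, 2016), under the normalization of Section 2.

## 5 The rate of equivalence depends on both $n$ and $T$

Our first result applies to every specification.

**Theorem 1.** *Let Assumptions 1–3 hold with $K=4$. With probability tending to one, the following hold for every $\mathcal W$ and every maximizer.*

*(a)*
$$\frac cs\le\frac{\|\widetilde\Lambda-\widehat\Lambda\|_F}{\sqrt s}\le\frac Cs\Big(1+\frac{\|\Xi\|^2}T\Big).$$

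*(b) If $\mathcal W$ is invariant under $W\mapsto OWO'$ for all orthogonal $O$, in particular if $\mathcal W=\mathcal W_\kappa$, then the upper bound can be replaced by $C/s$.*

Under the common condition $\|\Xi\|^2=O_P(n+T)$, the upper bound in (a) is $O_P(\bar\rho)$. Part (b) proves the first half of (2) for the full covariance likelihood with bounded spectrum, and extends it to weaker factors. The lower bound shows that no specification has a faster rate than $s$.

**Remark 1.** Spectral bounds alone do not give the second half of (2). Take $\mathcal W=\mathcal W_\kappa$, $r=1$, $s=n$, $\Gamma=I_n$ and $T/n^2\to\infty$. Let $A=X'F/T$. Then $\|S-AA'-I_n\|=O_P(n/\sqrt T)=o_P(1)$. Adding $\epsilon/\sqrt n$ to one entry of $A$ changes $AA'$ by $O_P(\epsilon)$ in norm. For all small $\epsilon$ the perturbed vector can therefore fit $S$ exactly, so it is a global maximizer.

Sparsity removes this problem.

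**Theorem 2.** *Under Assumptions 1–4 with $K=4$, $\ \widetilde\Lambda-\widehat\Lambda=O_R(\bar\rho)$.*

With strong factors, both halves of (2) thus hold for all these likelihoods when $n=O(T)$. Remainders of order $n^{-1}+T^{-1}$ are familiar from the expansions of Bai (2003) and Bai and Li (2016). We next show that, under Assumption 5, no term of order $T^{-1}$ is present in the difference, and we identify the terms that are.

Let $H_*=\Lambda'W_*\Lambda$ and
$$\Pi=W_*\Lambda H_*^{-1}-\Lambda(\Lambda'\Lambda)^{-1},\qquad N=\Pi'\Gamma\Pi+H_*^{-1}.$$
For an $r\times r$ matrix $G$, let $\mathcal R(G)$ have diagonal entries $-G_{kk}/2$ and off-diagonal entries $d_lG_{kl}/(d_k-d_l)$. Define
$$B=M_\Lambda\Gamma\Pi+\Lambda\mathcal R(N),\tag{7}$$
$$\Theta=M_F\Big\{\mathbb E[\Xi W_*\Xi']FH_*^{-1}-\mathbb E[\Xi\Xi']F(\Lambda'\Lambda)^{-1}-\mathbb E[\Xi W_*\mathcal P(\Xi'\Xi)]W_*\Lambda H_*^{-1}\Big\}.\tag{8}$$
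The following is our main result.

**Theorem 3.** *Under Assumptions 1–3 and 5 with $K=12$,*
$$\widetilde\Lambda-\widehat\Lambda=B+\Big(\frac{\Xi'\Xi}T-\Gamma\Big)\Pi+\frac{\Xi'\Theta}{T^2}+O_R(\vartheta\rho).\tag{9}$$
*The three terms are $O_R(s^{-1})$, $O_R((sT)^{-1/2})$ and $O_R(ns^{-1}T^{-3/2})$, respectively. In particular, if $s=n$, then without any restriction on $n/T$,*
$$\min(n,\sqrt{nT},T^{3/2})\Big\{n^{-1/2}\|\widetilde\Lambda-\widehat\Lambda\|_F+\|\widetilde\lambda_i-\widehat\lambda_i\|\Big\}=O_P(1).$$

The term $B$ does not decrease with $T$. It includes the bias of PC under heteroskedasticity, on which see Lyu and Yuan (2025). The second term arises because the two methods aggregate the series with weights that differ by $\Pi$. The third reflects biases of order $n/(sT)$ in the implied factor estimates. It vanishes if the $\xi_t$ are i.i.d. with zero third moments. The last summand in (8) is the effect of estimating the weights.

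All three terms can be reproduced without numerical maximization. Define
$$\widehat\Lambda^{\mathrm{2S}}=L_1\big(\Phi(S-\widehat\Lambda\widehat\Lambda')\big).$$
This is feasible weighted PC combined with the eigenvalue shrinkage in (4).

**Corollary 1.** *Under the assumptions of Theorem 3, $\widetilde\Lambda-\widehat\Lambda^{\mathrm{2S}}=O_R(\vartheta\rho)$. For $s=n$ this is $O_R(n^{-3/2}+n^{-1/2}T^{-1}+T^{-2})$.*

## 6 Limit distribution and sharpness of the rate

Let $b_i'$ and $\theta_t'$ be the rows of $B$ and $\Theta$. The sum of the two random terms in row $i$ of (9) is
$$w_i=\frac1T\sum_{t=1}^T\Pi'\big(\xi_t\xi_{it}-\mathbb E[\xi_t\xi_{it}]\big)+\frac1{T^2}\sum_{t=1}^T\theta_t\xi_{it}.$$
It is $O_P(\rho_1)$, where $\rho_1=\rho-s^{-1}$.

**Theorem 4.** *Let the assumptions of Theorem 3 hold for every $K$, with $M$ allowed to depend on $K$, and let $\max_t\|F_t\|=o_P(\sqrt T)$. Fix $v\in\mathbb R^r$ and a deterministic sequence of indices $i$. Put $\varsigma^2=\mathrm{Var}(v'w_i\mid F)$ and suppose that $\rho_1/\varsigma=O_P(1)$.*

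*(a) The conditional law of $v'w_i/\varsigma$ given $F$ converges in probability to $\mathcal N(0,1)$.*

*(b) If also $\vartheta^2T/s\to0$, then*
$$\varsigma^{-1}v'(\widetilde\lambda_i-\widehat\lambda_i-b_i)\to_d\mathcal N(0,1).$$

For $s=n$, the extra condition in (b) is the usual $\sqrt T/n\to0$.

To show that $\rho$ cannot be reduced, take $r=1$, an integer $s$, and
$$\lambda_i=\mathbf 1\{i\le s\},\qquad\xi_{it}=\sigma_i\frac{2\varepsilon_{it}+\varepsilon_{i,t-1}}{\sqrt5},\qquad\sigma_i^2=\begin{cases}1,&i\text{ odd},\\2,&i\text{ even}.\end{cases}\tag{10}$$
Here the $\varepsilon_{it}$ are i.i.d. standard normal, and the $F_t$ are i.i.d. uniform on $\{-1,1\}$ and independent of them. For $s=n$ this model satisfies Assumptions 1–6 of Barigozzi (2023).

**Theorem 5.** *In model (10), use the diagonal likelihood with $\kappa>2$. Along every sequence $(n,T,s)$ with $s\le n$ and $\vartheta\to0$, and for every $\epsilon>0$,*
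$$\limsup\ \max_{i\le s}\mathrm P\big(|\widetilde\lambda_i-\widehat\lambda_i|\le\epsilon\rho\big)\le C\epsilon.$$
*If $s=n$, then also $\limsup\mathrm P(n^{-1/2}\|\widetilde\Lambda-\widehat\Lambda\|\le\epsilon\rho)\le C\epsilon$.*

For $s=n$ we have $n\rho\ge\sqrt{n/T}$. Theorems 2 and 5 therefore give the following.

**Corollary 2.** *For the diagonal likelihood with $\kappa>2$, either half of (2) holds in every model satisfying Assumptions 1–3 with $s=n$ and $K=4$ if and only if $n=O(T)$.*

**Remark 2.** The failure of (2) does not require serial correlation. If $\xi_{it}=\sigma_i\varepsilon_{it}$, then $\Theta=0$, and the proof of Theorem 5 still applies when $s=n=O(T^2)$.

## 7 Concluding remarks

With strong factors, the distance between PC and the usual QML estimator has three regimes. In general it is of order $n^{-1}$ for $n\lesssim T$, of order $(nT)^{-1/2}$ for $T\lesssim n\lesssim T^2$, and of order $T^{-3/2}$ for $n\gtrsim T^2$. In the last regime, adding series no longer reduces the order of the distance.

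Theorem 3 uses twelve moments, against four in Theorems 1 and 2, and we have not tried to minimize this number. We also leave open whether the term $n/(sT)$ in Theorems 1(a) and 2 is attained by some specification, and what the row-wise rate is when the covariance is restricted only through its spectrum and row sums.

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Bai, J. and K. Li (2012). Statistical analysis of factor models of high dimension. *Annals of Statistics* 40, 436–465.

Bai, J. and K. Li (2016). Maximum likelihood estimation and inference for approximate factor models of high dimension. *Review of Economics and Statistics* 98, 298–309.

Bai, J. and Y. Liao (2013). Statistical inferences using large estimated covariances for panel data and factor models. arXiv:1307.2662.

Bai, J. and S. Ng (2023). Approximate factor models with weaker loadings. *Journal of Econometrics* 235, 1893–1916.

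Barigozzi, M. (2023). Asymptotic equivalence of Principal Components and Quasi Maximum Likelihood estimators in large approximate factor models. arXiv:2307.09864, version of June 2024.

Bentler, P. M. and Y. Kano (1990). On the equivalence of factors and components. *Multivariate Behavioral Research* 25, 67–74.

Breitung, J. and J. Tenhofen (2011). GLS estimation of dynamic factor models. *Journal of the American Statistical Association* 106, 1150–1166.

Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51, 1281–1304.

Choi, I. (2012). Efficient estimation of factor models. *Econometric Theory* 28, 274–308.

Cui, C. and G. Xu (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

Lawley, D. N. and A. E. Maxwell (1971). *Factor Analysis as a Statistical Method*. Butterworths.

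Leonov, V. P. and A. N. Shiryaev (1959). On a method of calculation of semi-invariants. *Theory of Probability and its Applications* 4, 319–329.

Liang, L., K. Hayashi and K.-H. Yuan (2015). On closeness between factor analysis and principal component analysis under high-dimensional conditions. In *Quantitative Psychology Research*, 209–221. Springer.

Lyu, Z. and M. Yuan (2025). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675.

Schneeweiss, H. and H. Mathes (1995). Factor analysis and principal components. *Journal of Multivariate Analysis* 55, 105–124.

Stewart, G. W. and J.-G. Sun (1990). *Matrix Perturbation Theory*. Academic Press.

Stock, J. H. and M. W. Watson (2002). Forecasting using principal components from a large number of predictors. *Journal of the American Statistical Association* 97, 1167–1179.

## A Proof of main results

We condition on $F$ throughout. No constant in a moment bound depends on $F$, so the stochastic orders also hold unconditionally. Put
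$$f=F/\sqrt T,\quad E=\Xi/\sqrt T,\quad U=M_FE,\quad A=Y'f=\Lambda+E'f,\quad\Upsilon=E'E-\Gamma=(c_{ij}).$$
Thus $A$ is the infeasible least squares estimator. Let $y_j$ and $e_j$ be the columns of $Y$ and $E$, and let $h_j=f'e_j$. Then
$$Y=fA'+U,\qquad S=AA'+U'U,\qquad U'U=\Gamma+\Upsilon-E'ff'E.\tag{A.1}$$
Under Assumption 4, let $W_o=\Phi(U'U)$.

The following inequalities hold because $s\le n$ and, eventually, $\vartheta\le1$:
$$\max\Big(T^{-1/2},\,s^{-1/2},\,\sqrt{\tfrac n{sT}}\Big)\le\vartheta,\qquad\rho\le2\bar\rho,\qquad\frac ns\bar\rho\le\vartheta^2,\qquad\frac\vartheta{\sqrt T}\le2\bar\rho,\tag{A.2}$$
$$\frac1{\sqrt T}+\frac{\sqrt n}T+\frac n{T^2}\le s\vartheta\rho,\qquad\frac\delta{\sqrt s}+\delta^2\le C\vartheta\rho,\quad\text{where }\delta=\vartheta\sqrt\rho+\frac n{sT}.\tag{A.3}$$

For a small fixed $\epsilon_0>0$, let
$$\mathcal A=\{\|A-\Lambda\|_F\le\epsilon_0\sqrt s,\ \|U\|\le\epsilon_0\sqrt s\}.$$
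By Lemma C.2, $\mathrm P(\mathcal A)\to1$. We work on $\mathcal A$ with $n$ and $T$ large.

Near the limit of $D$, let $\mathcal G$ map a symmetric matrix to its orthogonal matrix of eigenvectors, ordered by decreasing eigenvalue and having positive diagonal. This map is smooth and $\mathcal G(D)=I_r$. Its derivative $\mathcal S$ at $D$ is given by $\mathcal S(G)_{kk}=0$ and $\mathcal S(G)_{kl}=G_{kl}/(d_l-d_k)$ for $k\ne l$. Define
$$\check\Lambda=A\,\mathcal G(A'A/s),\qquad\mathcal T(V)=V+\Lambda\,\mathcal S\big((\Lambda'V+V'\Lambda)/s\big).$$
We compare every estimator with $\check\Lambda$.

### A.1 Proof of Theorem 1

By Propositions B.1(a) and B.2, $\widetilde\Lambda=L_1(\widetilde W)$. By Proposition B.2(c), both $\widetilde\Lambda$ and $\widehat\Lambda$ are within $C(1+\|U\|^2)/\sqrt s$ of $\check\Lambda$. Since $\|U\|^2\le\|\Xi\|^2/T$, the upper bound in (a) follows.

For the lower bound, use (4) and $\nu_k=g_k'Y\widetilde WY'g_k\le\kappa\|Y'g_k\|^2$ to get
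$$\|\widetilde\Lambda\|_F^2\le\sum_{k=1}^r\|Y'g_k\|^2-\frac r\kappa\le\|\widehat\Lambda\|_F^2-\frac r\kappa.$$
Hence $\|\widetilde\Lambda-\widehat\Lambda\|_F\ge r/(2\kappa\|\widehat\Lambda\|_F)\ge c/\sqrt s$.

For (b), let $\Sigma=\widetilde\Lambda\widetilde\Lambda'+\widetilde W^{-1}$. Every matrix $O\Sigma O'$ with $O$ orthogonal is feasible. Differentiating the likelihood at $O=I_n$ shows that $\Sigma$ commutes with $S$. It therefore commutes with the projection $Q$ onto the $r$ leading eigenvectors of $S$.

The first-order condition for the loadings gives $(\Sigma-S)\widetilde W\widetilde\Lambda=0$, and so $(\Sigma-S)Q\widetilde W\widetilde\Lambda=0$. Both estimators are within $C\epsilon_0\sqrt s$ of $\Lambda$. Thus $\widehat\Lambda'\widetilde W\widetilde\Lambda$ is invertible, and $Q\widetilde W\widetilde\Lambda$ has rank $r$. It follows that $(\Sigma-S)Q=0$, that is,
$$\Sigma=\widehat\Lambda\widehat\Lambda'+\Sigma_\perp,\qquad\Sigma_\perp=(I_n-Q)\Sigma(I_n-Q).$$
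The matrix $\Sigma$ has at most $r$ eigenvalues above $\kappa$, and $\widehat\Lambda\widehat\Lambda'$ already supplies $r$ of them. Hence $0\preceq\Sigma_\perp\preceq\kappa I_n$ and
$$\|\widetilde\Lambda\widetilde\Lambda'-\widehat\Lambda\widehat\Lambda'\|=\|\Sigma_\perp-\widetilde W^{-1}\|\le\kappa.$$
The nonzero eigenvalues of $\widehat\Lambda\widehat\Lambda'$ and the gaps between them are of order $s$. By the Weyl and Davis–Kahan inequalities, corresponding eigenvalues differ by at most $\kappa$ and corresponding unit eigenvectors by at most $C/s$. This gives $\|\widetilde\Lambda-\widehat\Lambda\|_F\le C/\sqrt s$. $\square$

### A.2 Proof of Theorem 2

For PC, apply Proposition B.3(a) with $W=W_0=I_n$, $\tau=0$ and $\eta=\|A-\Lambda\|_F$.

For QML, take $W=\widetilde W$, $W_0=W_*$ and $\tau=1$. Propositions B.1(b) and B.2 give $\widetilde W=\Phi(S-(A+\Delta)(A+\Delta)')$, and (4) gives $(A+\Delta)(A+\Delta)'\preceq S$. By Lemma C.3(b),
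$$\|(\widetilde W-W_o)A\|_F\le C(\|\Delta\|_F+\omega).\tag{A.4}$$
Together with Lemma C.3(a) and (c), this verifies (B.5) with $V=0$ and $\eta=O_P(\sqrt{n/T})$. Both estimators therefore equal $\check\Lambda+O_R(\bar\rho)$. $\square$

### A.3 Proof of Theorem 3

We apply Proposition B.3(b) twice. For PC, take $W=W_0=I_n$, $\tau=0$, $V=E'f$ and $\eta=0$. For QML, take $W=\widetilde W$, $W_0=W_*$, $\tau=1$ and $V=W_oA-W_*\Lambda$. In the second case, (A.4) gives (B.5) with $\eta=C\omega=O_P(\sqrt nT^{-3/2})=O_P(\sqrt n\rho)$. Lemmas C.2, C.3(c) and C.5 verify the conditions on $V$.

Write $P_I=\Lambda(\Lambda'\Lambda)^{-1}$ and $P_*=P_I+\Pi$. Subtracting the two expansions gives
$$\widetilde\Lambda-\widehat\Lambda=\mathcal T(\Delta_*)+\Upsilon\Pi+E'M_F\{\mathfrak m_*H_*^{-1}-\mathfrak m_I(\Lambda'\Lambda)^{-1}\}+O_R(\vartheta\rho),$$
where
$$\Delta_*=\Gamma\Pi-\tfrac12\Lambda(P_*'\Gamma P_*+H_*^{-1}-P_I'\Gamma P_I).$$
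By the formulas in Lemma C.5, the third term equals $T^{-2}\Xi'\Theta$.

We can write $\Delta_*=M_\Lambda\Gamma\Pi+\Lambda G$, with
$$G=\tfrac12(P_I'\Gamma\Pi-\Pi'\Gamma P_I)-\tfrac12N.$$
The map $\mathcal T$ fixes every matrix whose columns are orthogonal to $\Lambda$. Moreover, for $k\ne l$,
$$G_{kl}+\mathcal S(DG+G'D)_{kl}=\frac{d_l(G_{kl}+G_{lk})}{d_l-d_k}=\mathcal R(N)_{kl},$$
and $G_{kk}=\mathcal R(N)_{kk}$. Thus $\mathcal T(\Delta_*)=B$, which proves (9).

Finally, $P_I$ and $\Pi$ have rows of order $s^{-1}$ and Frobenius norms of order $s^{-1/2}$. Since $\Gamma$ has bounded row sums, the rows of $B$ are $O(s^{-1})$. The orders of the other two terms follow from Lemma C.2(a) and (c). $\square$

### A.4 Proof of Corollary 1

Let $\Delta^{\mathrm{PC}}$ be the matrix $\Delta$ associated with $L_0(I_n)$. Proposition B.3(b) gives $\|\Delta^{\mathrm{PC}}\|_F=O_P(\sqrt n\rho)$. For $W=\Phi(S-\widehat\Lambda\widehat\Lambda')$, Lemma C.3 then gives $\|(W-W_o)A\|_F=O_P(\sqrt n\rho)$. Hence Proposition B.3(b) applies to $L_1(W)$ with the same $W_0$, $V$ and $\mathfrak m$ as for QML, and the two expansions coincide. $\square$

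### A.5 Proof of Theorem 4

By Assumption 2, the absolute row sums of $\mathbb E[\Xi W_*\Xi']$ and $\mathbb E[\Xi\Xi']$ are at most $Cn$, and the entries of $\mathbb E[\Xi W_*\mathcal P(\Xi'\Xi)]$ are bounded. Since $M_F=I_T-FF'/T$, (8) gives
$$\|\Theta\|_F\le C\sqrt T\,\frac ns,\qquad\max_t\|\theta_t\|\le C\frac ns\Big(1+\max_t\|F_t\|\Big).$$
Put $p=\Pi v/(\rho_1\sqrt T)$ and $u=\Theta v/(\rho_1T^2)$. Then $\|p\|+\|u\|\le C$, $\max_t|u_t|=o_P(1)$, and
$$v'w_i/\rho_1=\sqrt T\Big(\sum_jc_{ij}p_j+u'e_i\Big).$$
By Lemma C.1(b) and (c), the $k$th conditional cumulant of this variable is bounded in absolute value by $C_k(T^{-1/2}+\max_t|u_t|)^{k-2}$. This is $o_P(1)$ for $k\ge3$.

Since $\rho_1/\varsigma=O_P(1)$, the same holds for $v'w_i/\varsigma$, which has conditional mean zero and variance one. The method of moments, applied along almost surely convergent subsequences, proves (a). Under the condition in (b), $\vartheta\rho=\vartheta/s+\vartheta\rho_1=o(\rho_1)$, so (b) follows from (a) and (9). $\square$

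### A.6 Proof of Theorem 5

In model (10), $H_*/s\to3/4$. For $j\le s$, $s\Pi_j$ tends to $1/3$ if $j$ is odd and to $-1/3$ if $j$ is even. For $j>s$, $\Pi_j=0$. Therefore
$$s\,\Pi'\Gamma\Pi\to\tfrac16,\qquad sN\to\tfrac32,\qquad\Lambda'\Gamma\Pi\to-\tfrac16.$$
By (7), $sb_i$ tends to $-1/4$ for odd $i\le s$ and to $-5/4$ for even $i\le s$.

Let $\Omega$ be the $T\times T$ tridiagonal matrix with diagonal entries $1$ and adjacent entries $2/5$. It satisfies $\Omega\succeq I_T/5$. Third moments vanish, so
$$\Theta=\Big(\frac n{H_*}-\frac1s\sum_{j=1}^n\sigma_j^2\Big)M_F\Omega F=-\frac n{6s}\{1+o(1)\}M_F\Omega F.$$
The interior entries of $(\Omega-I_T)F$ are $\frac25(F_{t-1}+F_{t+1})$. The law of large numbers gives $T^{-1}\|M_F\Omega F\|^2\to_P8/25$.

Take $v=1$. The two summands of $w_i$ are conditionally uncorrelated, and the Gaussian fourth moment formula gives
$$\varsigma^2=\frac{\|\Omega\|_F^2}{T^2}\big(\sigma_i^2\Pi'\Gamma\Pi+\sigma_i^4\Pi_i^2\big)+\frac{\sigma_i^2}{T^4}\Theta'\Omega\Theta\ge c\rho_1^2$$
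with probability tending to one. Thus Theorem 4(a) applies, and $|b_i|+\varsigma\ge c\rho$ for $i\le s$.

A standard normal variable $z$ satisfies $\mathrm P(|b+\varsigma z|\le x)\le Cx/(|b|+\varsigma)$ for all $b\in\mathbb R$ and $\varsigma,x>0$. By (9), $\widetilde\lambda_i-\widehat\lambda_i=b_i+w_i+o_P(\rho)$. Hence $\limsup\mathrm P(|\widetilde\lambda_i-\widehat\lambda_i|\le\epsilon\rho)\le C\epsilon$ along every deterministic sequence $i\le s$. This is the first claim.

If $s=n$, the event $n^{-1/2}\|\widetilde\Lambda-\widehat\Lambda\|\le\epsilon\rho$ forces at least half of the rows to be at most $\sqrt2\epsilon\rho$ in absolute value. Markov's inequality, applied to the number of such rows, gives the second claim. $\square$

## B Auxiliary propositions

Part (a) of the first proposition is classical, as is the diagonal case of part (b) (Lawley and Maxwell, 1971, Chapter 4).

**Proposition B.1.** *(a) If $\nu_r>\max(1,\nu_{r+1})$, the maximizers of $\ell(\cdot,W)$ are the solutions of (4) with $\tau=1$. (b) If $\mathcal W$ is convex, then $\widetilde W=\Phi(S-\widetilde\Lambda\widetilde\Lambda')$.*

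*Proof.* The first-order condition in $L$ is $(\Sigma-S)\Sigma^{-1}L=0$. With $L^\circ=W^{1/2}L$ and $S^\circ=W^{1/2}SW^{1/2}$, it reads $S^\circ L^\circ=L^\circ(I_r+L^{\circ\prime}L^\circ)$. After a rotation, the nonzero columns of $L^\circ$ are therefore orthogonal eigenvectors of $S^\circ$. A column with eigenvalue $\nu$ has squared norm $\nu-1$ and raises $2\ell/T$ by $\nu-1-\log\nu$. This is strictly increasing for $\nu>1$, so the $r$ largest eigenvalues are selected. Their unit eigenvectors are $W^{1/2}Y'g_k/\sqrt{\nu_k}$, which proves (a).

The gradient of $-2\ell/T$ in $W$ is $W^{-1}\Sigma^{-1}(S-\Sigma)\Sigma^{-1}W^{-1}$. Since $\Sigma^{-1}W^{-1}=I_n-\Sigma^{-1}LL'$, the first-order condition reduces it to $S-LL'-W^{-1}$. This is also the gradient of the strictly convex function in (6) with $R=S-LL'$. The variational inequality for $\widetilde W$ on $\mathcal W$ therefore implies (b). $\square$

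The next proof uses the standard representation of a perturbed invariant subspace as a graph (Stewart and Sun, 1990, Chapter V).

**Proposition B.2.** *On $\mathcal A$, uniformly over $W\in\mathcal W_\kappa$ and $\tau\in\{0,1\}$, we have $\nu_r>\max(1,\nu_{r+1})$ and the following.*

*(a) There are matrices $Z$ and $H$ with $f'Z=0$, $\|Z\|\le C\|U\|/\sqrt s$, $\|H^{-1}\|\le C/s$, and*
$$H=A'W(A+U'Z),\qquad Z=UW(A+U'Z)H^{-1}.\tag{B.1}$$

*(b) There is a symmetric positive definite matrix $\Psi$ such that*
$$\Psi^{1/2}=I_r-\tfrac12(Z'Z+\tau H^{-1})+O\big((\|Z\|^2+s^{-1})^2\big)\tag{B.2}$$
*and $L_\tau(W)L_\tau(W)'=(A+\Delta)(A+\Delta)'$, where*
$$\Delta=U'Z\Psi^{1/2}+A(\Psi^{1/2}-I_r),\qquad\|\Delta\|_F\le C(\|U'Z\|_F+s^{-1/2}).\tag{B.3}$$

*(c) With $D_0=A'A/s$ and $D_1=(A+\Delta)'(A+\Delta)/s$,*
$$L_\tau(W)-\check\Lambda=\Delta\mathcal G(D_1)+A\{\mathcal G(D_1)-\mathcal G(D_0)\}.\tag{B.4}$$
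*The Frobenius norm of this difference is at most $C(1+\|U\|^2)/\sqrt s$.*

*Proof.* By (A.1), $\|YWY'-fA'WAf'\|\le C\sqrt s\|U\|\le C\epsilon_0s$, while the eigenvalues of $A'WA$ lie in $[cs,Cs]$. For small $\epsilon_0$, Weyl's inequality gives the claim about $\nu_r$. By the Davis–Kahan inequality, the leading eigenspace has a basis $f+Z$ with $f'Z=0$ and $\|Z\|\le C\|U\|/\sqrt s$.

Write $YWY'(f+Z)=(f+Z)H$, and note that $Y'(f+Z)=A+U'Z$. Multiplying by $f'$ and by $M_F$ gives (B.1). Also $\|H-A'WA\|\le C\|U\|^2$, which bounds $H^{-1}$. This proves (a).

For (b), put $\Psi=(I_r-\tau H^{-1})(I_r+Z'Z)^{-1}$. Then
$$\sum_{k\le r}(1-\tau/\nu_k)g_kg_k'=(f+Z)\Psi(f+Z)',$$
because the two sides agree on the columns of $f+Z$ and vanish on their orthogonal complement. Hence $\Psi$ is symmetric positive definite, and (4) gives the stated factorization with $A+\Delta=(A+U'Z)\Psi^{1/2}$. A Taylor expansion gives (B.2). Multiplying the second equation in (B.1) by $Z'$ gives $\|Z\|^2\le Cs^{-1/2}\|U'Z\|$, and the bound in (B.3) follows.

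In particular $\|\Delta\|_F\le C(1+\|U\|^2)/\sqrt s$, so $D_0$ and $D_1$ lie in the domain of $\mathcal G$. The normalization gives $L_\tau(W)=(A+\Delta)\mathcal G(D_1)$, which is (B.4). Since $\mathcal G$ is Lipschitz, the norm of (B.4) is at most $C\|\Delta\|_F$. $\square$

**Proposition B.3.** *Let Assumptions 1–3 hold with $K=4$. Let $W_0\in\mathcal W_\kappa$ be deterministic with bounded absolute row sums, and let $W\in\mathcal W_\kappa$ be random. Suppose that $\|V\|_F=O_P(\sqrt{n/T})$ and that, on $\mathcal A$,*
$$\|WA-W_0\Lambda-V\|_F\le C\|\Delta\|_F+\eta,\tag{B.5}$$
*where $\Delta$ is associated with $L_\tau(W)$.*

*(a) If $V=0$ and $\eta=O_P(\sqrt{n/T})$, then $L_\tau(W)-\check\Lambda=O_R(\bar\rho)$.*

*(b) Suppose that the assumptions of Theorem 3 hold, that $\eta=O_P(\sqrt n\rho)$, and that*
$$U'UV=E'M_F\mathfrak m+O_R(s\vartheta\rho)\tag{B.6}$$
*for a matrix $\mathfrak m$, nonrandom given $F$, with $\|\mathfrak m\|_F\le Cn/T$. Put $H_0=\Lambda'W_0\Lambda$, $P=W_0\Lambda H_0^{-1}$ and $\Delta_0=\Gamma P-\frac12\Lambda(P'\Gamma P+\tau H_0^{-1})$. Then $\Delta=O_R(\rho)$ and*
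$$L_\tau(W)-\check\Lambda=\mathcal T(\Delta_0)+\Upsilon P+E'M_F\mathfrak mH_0^{-1}+O_R(\vartheta\rho).$$

*Proof.* Let $J=W(A+U'Z)-W_0\Lambda-V$. Then (B.1) becomes
$$H=A'(W_0\Lambda+V+J),\qquad Z=U(W_0\Lambda+V+J)H^{-1}.\tag{B.7}$$
By (B.3) and (B.5), $\|J\|_F\le C(\|U'Z\|_F+s^{-1/2})+\eta$. By (B.7),
$$\|U'Z\|_F\le Cs^{-1}\|U'U(W_0\Lambda+V)\|_F+Cs^{-1}\|U\|^2\|J\|_F.$$
Since $\|U\|^2/s=O_P(\vartheta)=o_P(1)$, the last term can be absorbed. With probability tending to one,
$$\|J\|_F\le C\big\{s^{-1}\|U'U(W_0\Lambda+V)\|_F+s^{-1/2}+\eta\big\}.\tag{B.8}$$
Lemma C.2(c) also gives
$$U'UW_0\Lambda=(\Gamma+\Upsilon)W_0\Lambda+O_R(\sqrt s/T)=O_R(1+\sqrt{s/T}).\tag{B.9}$$

*Part (a).* By (B.8), (B.9) and (A.2), $\|J\|_F=O_P(\sqrt n(\bar\rho+T^{-1/2}))$. Lemma C.2(b) then gives $U'UJ=O_R(s\vartheta(\bar\rho+T^{-1/2}))=O_R(s\bar\rho)$. Hence $U'Z=O_R(\bar\rho)$ by (B.7).

Both $\|J\|_F^2$ and $\|A-\Lambda\|_F^2$ are $O_P(s\bar\rho)$. Both $\|UW_0\Lambda\|^2$ and $\|U\Lambda\|^2$ are $O_P(s)$. Therefore
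$$\|Z\|^2+\|UA/s\|^2=O_P(\bar\rho).$$
Now (B.2) and (B.3) give $\Delta=O_R(\bar\rho)$, $A'\Delta/s=O_P(\bar\rho)$ and $\Delta'\Delta/s=O_P(\vartheta\bar\rho)$. Thus $D_1-D_0=O_P(\bar\rho)$, and (B.4) proves (a).

*Part (b).* By (B.6), (B.9) and Lemma C.2(a), $U'U(W_0\Lambda+V)=O_R(s\rho)$. Hence (B.8) and (A.2) give
$$\|J\|_F=O_P(\sqrt n\rho)=O_P(\vartheta\sqrt{s\rho}),\qquad U'UJ=O_R(s\vartheta\rho).$$
The first equation in (B.7) now yields $H=H_0+O_P(s\vartheta)$, so $H^{-1}=H_0^{-1}+O_P(\vartheta/s)$. The second equation, with (A.3), yields
$$U'Z=\Gamma P+\Upsilon P+E'M_F\mathfrak mH_0^{-1}+O_R(\vartheta\rho).\tag{B.10}$$

We next evaluate $Z'Z$ and $A'U'Z$. By (B.6) and $n/\sqrt T\le s\vartheta$,
$$\|UV\|_F^2\le\|V\|_F\|U'UV\|_F=O_P\Big(\frac{n^2}{T^2}+\frac n{\sqrt T}s\vartheta\rho\Big)=O_P(s^2\delta^2).$$
By Lemma C.5, the same bound holds with $A-\Lambda$ in place of $V$. Together with (B.7), this gives
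$$Z=UP+O_P(\delta),\qquad UA/s=U\Lambda/s+O_P(\delta).$$
The matrices $UP$ and $U\Lambda/s$ are $O_P(s^{-1/2})$. By (A.3) and Lemma C.2(c),
$$Z'Z=P'\Gamma P+O_P(\vartheta\rho),\qquad A'U'Z/s=\Lambda'\Gamma P/s+O_P(\vartheta\rho).\tag{B.11}$$

Insert (B.10) and (B.11) in (B.2) and (B.3), using $A-\Lambda=O_R(\vartheta)$ and $D_0=D+O_P(\vartheta)$. We obtain
$$\Delta=\Delta_0+\Upsilon P+E'M_F\mathfrak mH_0^{-1}+O_R(\vartheta\rho)=O_R(\rho),$$
$$A'\Delta/s=\Lambda'\Delta_0/s+O_P(\vartheta\rho),\qquad\Delta'\Delta/s=O_P(\vartheta\rho).$$
It follows that $D_1-D_0=O_P(\rho)$, that $\mathcal G(D_1)=I_r+O_P(\vartheta)$, and that
$$\mathcal G(D_1)-\mathcal G(D_0)=\mathcal S\big((\Lambda'\Delta_0+\Delta_0'\Lambda)/s\big)+O_P(\vartheta\rho).$$
Substitution in (B.4) proves (b). $\square$

## C Auxiliary lemmata

Assumptions 1–3 are in force throughout, with $K\ge4$.

We use the diagram formula of Leonov and Shiryaev (1959). It states that a joint moment is the sum, over all partitions of the variables, of the products of the cumulants of the cells. For a joint cumulant of products, the sum is restricted to partitions that connect all the products.

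Call each of the following an *average*:

- $c_{jk}$, which has two *legs*, labelled $j$ and $k$;
- $u'e_j$, with $u$ deterministic and $\|u\|\le1$, which has one leg, labelled $j$.

An average has the form $T^{-1/2}\sum_tu_tz_t$ with $\|u\|\le1$. In the first case $z_t=\xi_{jt}\xi_{kt}-\Gamma_{jk}$ and $u_t=T^{-1/2}$. In the second, $z_t=\xi_{jt}$.

A partition $\pi$ of the legs of several averages is *admissible* if no cell is a single leg and no cell consists of exactly the two legs of one average. Let $\alpha(\pi)$ be the product, over the cells, of the functions $\alpha_k$ evaluated at their labels.

**Lemma C.1.** *Consider $m\ge2$ averages with at most $K$ legs in total.*

*(a) The expectation of their product is a sum $\sum_\pi I_\pi$ over admissible partitions, with $|I_\pi|\le CT^{-m/2}\alpha(\pi)$. In particular, it is $O(T^{-m/2})$.*

*(b) Their joint cumulant is the sum of $I_\pi$ over connected admissible partitions. For these, $|I_\pi|\le CT^{-m/2}\bar u^{m-2}\alpha(\pi)$, where $\bar u$ is the largest of the coefficients $|u_t|$.*

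*(c) If the label of each leg is summed against the absolute entries of its own unit vector in $\mathbb R^n$, the resulting sum of $\alpha(\pi)$ is at most $C$.*

*Proof.* Apply the diagram formula for fixed times $t_1,\dots,t_m$. Singleton cells contribute zero. Centering removes exactly the partitions in which the two legs of one average form a cell. This gives the representations in (a) and (b).

The time sum in $I_\pi$ factorizes over the connected components of $\pi$, and each component contains $p\ge2$ averages. Within a component, fix one time index. Order the cells so that each involves either the fixed index or an index occurring in an earlier cell. Summing in reverse order shows that the product of the $\beta$'s, summed over the other indices, is at most $C$. Since $\prod_{l=1}^p|u_{l,t_l}|\le p^{-1}\sum_{l=1}^p|u_{l,t_l}|^p$, the time sum for the component is at most
$$C\max_l\sum_t|u_{l,t}|^p\le C\bar u^{p-2}\le C.$$
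This proves (a) and (b).

The sum in (c) factorizes over cells. Each cell has $k\ge2$ legs, and the $k$th absolute powers of the entries of a unit vector sum to at most one. The same arithmetic–geometric mean inequality bounds each factor by $M$. $\square$

**Lemma C.2.**

*(a) $E'G=O_R(T^{-1/2}\|G\|_F)$ for every deterministic $T\times r$ matrix $G$. In particular, $A-\Lambda=O_R(T^{-1/2})$.*

*(b) $\mathbb E(U'U-\Gamma)_{ij}^2\le C/T$, $\ U'U=O_R(s\vartheta/\sqrt n)$, and $\|U\|^2=O_P(s\vartheta)$.*

*(c) For deterministic $n\times r$ matrices $P_1,P_2$ with Frobenius norms at most one,*
$$\|UP_1\|_F=O_P(1),\qquad\Upsilon P_1=O_R(T^{-1/2}),$$
$$U'UP_1=(\Gamma+\Upsilon)P_1+O_R(T^{-1}),\qquad P_1'U'UP_2=P_1'\Gamma P_2+O_P(T^{-1/2}).$$

*Proof.* For deterministic unit vectors $u,p_1,p_2$, Lemma C.1 gives
$$\mathbb E(u'Ep_1)^2\le C/T,\qquad\mathbb E(p_1'\Upsilon p_2)^2\le C/T,\qquad\mathbb E\|h_j\|^4\le C/T^2.$$
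Also $\mathbb E\|Ep_1\|^2=p_1'\Gamma p_1\le C$. All the claims follow from these bounds and (A.1). For (b), note that $1+\sqrt{n/T}=s\vartheta/\sqrt n$ and $\|U\|^2\le\|U'U\|_F$. $\square$

**Lemma C.3.** *Let Assumption 4 hold, and put $\omega^2=\sum_jc_{jj}^2\mathbf 1\{c_{jj}>1\}$.*

*(a) $\omega=O_P(\sqrt{n/T})$. If $K=12$, then $\omega=O_P(\sqrt nT^{-3/2})$.*

*(b) If $L=A+\Delta$ satisfies $LL'\preceq S$, then $\|\{\Phi(S-LL')-W_o\}A\|_F\le C(\|\Delta\|_F+\omega)$.*

*(c) $\|W_oA-W_*\Lambda\|_F=O_P(\sqrt{n/T})$.*

*Proof.* Part (a) follows from Lemma C.1(a), since $\omega^2$ is bounded by both $\sum_jc_{jj}^2$ and $\sum_jc_{jj}^6$.

The function $-\log\det$ is $\kappa^{-2}$-strongly convex on $\mathcal W_\kappa$. Adding the variational inequalities for two minimizers in (6) gives
$$\|\Phi(R_1)-\Phi(R_2)\|_F\le\kappa^2\|\mathcal P(R_1-R_2)\|_F.\tag{C.1}$$

Call $j$ *large* if $c_{jj}>1$. Then $\|y_j\|^2\le Cc_{jj}$ for large $j$, and $\|y_j\|^2\le C$ otherwise. The $j$th rows of $A$ and $L$ have norm at most $\|y_j\|$. Splitting $A$ into its large rows and the rest, we get for $W_1,W_2\in\mathcal W_\kappa$,
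$$\|(W_1-W_2)A\|_F\le C(\|W_1-W_2\|_F+\omega).\tag{C.2}$$

If neither $j$ nor $k$ is large, then $|(LL'-AA')_{jk}|\le C(\|\Delta_j\|+\|\Delta_k\|)$, where $\Delta_j$ denotes row $j$. Otherwise this entry is at most $2\|y_j\|\|y_k\|\le C(c_{jj}\mathbf 1\{c_{jj}>1\}+c_{kk}\mathbf 1\{c_{kk}>1\})$. Each index occurs in at most $2q$ entries of the pattern, so
$$\|\mathcal P(LL'-AA')\|_F\le C(\|\Delta\|_F+\omega).$$
Since $W_o=\Phi(S-AA')$, (C.1) and (C.2) prove (b). They also give
$$\|W_oA-W_*\Lambda\|_F\le C\big(\|\mathcal P(U'U-\Gamma)\|_F+\omega+\|A-\Lambda\|_F\big),$$
and (c) follows from (a) and Lemma C.2. $\square$

The next lemma separates series $i$ from the errors in the estimated weights.

**Lemma C.4.** *Let Assumption 5 hold with $K=12$, and let $m\in\{1,2\}$. For each $j$, let $R_j$ be a homogeneous polynomial of degree $m$, with bounded deterministic coefficients, in the variables $c_{kl}$ and the entries of $h_k$, where $k,l$ belong to the group of $j$. Put $\mu_j=\mathbb E[e_jR_j]$. Then $\|\mu_j\|\le CT^{-(m+1)/2}$. Moreover, for every $i$ and every deterministic unit vector $u$,*
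$$\mathbb E\Big\{\sum_j(c_{ij}R_j-e_i'\mu_j)\Big\}^2+\mathbb E\Big\{\sum_j(u'e_jR_j-u'\mu_j)\Big\}^2\le\frac{Cn}{T^{m+1}}.$$

*Proof.* Lemma C.1(a) bounds $\mathbb E[u'e_jR_j]$ by $CT^{-(m+1)/2}$ uniformly in $u$. This bounds $\|\mu_j\|$. In particular, $e_i'\mu_j$ is an average multiplied by a number of that order.

Let $\bar\alpha(j,k)$ be the sum of $\alpha_l(i_1,\dots,i_l)$ over $2\le l\le12$, over $i_1$ in the group of $j$, over $i_2$ in the group of $k$, and over all values of the other arguments. It is symmetric, and $\sum_k\bar\alpha(j,k)\le C$.

Expand
$$\mathbb E\big[(c_{ij}R_j-e_i'\mu_j)(c_{ik}R_k-e_i'\mu_k)\big]\tag{C.3}$$
into four expectations, each with at most twelve legs. Colour the legs as follows, whether or not some labels coincide:

- the first legs of $c_{ij}$ and $c_{ik}$, and the legs of $e_i'\mu_j$ and $e_i'\mu_k$, have colour 0;
- the other legs of $c_{ij}R_j$ have colour 1;
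- the other legs of $c_{ik}R_k$ have colour 2.

Consider first the partitions in which every cell has a single colour. The two legs of colour 0 must form a cell. If $t$ is the time index of $c_{ij}$, the sum over admissible partitions of the legs of colour 1 is $\mathbb E[\xi_{jt}R_j]=\sqrt T\mu_{jt}$, and similarly for colour 2. These partitions therefore contribute $\mu_j'\mathbb E[e_ie_i']\mu_k$ to each of the four expectations, and they cancel in (C.3).

Every other partition has a cell containing two colours. Keep the factor $\alpha$ of that cell and bound the others by $M$. By Lemma C.1(a), (C.3) is at most
$$CT^{-(m+1)}\{\bar\alpha(i,j)+\bar\alpha(i,k)+\bar\alpha(j,k)\}$$
in absolute value. Summing over $j$ and $k$ bounds the first expectation in the lemma.

For the second, expand $\mathrm{Cov}(u'e_jR_j,u'e_kR_k)$ using two colours. The partitions with single-coloured cells cancel against the product of the means. The others contribute at most $CT^{-(m+1)}\bar\alpha(j,k)$, and we sum over $j$ and $k$ again. $\square$

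**Lemma C.5.** *Under the assumptions of Theorem 3, (B.6) and the bound $\|\mathfrak m\|_F\le Cn/T$ hold in the following two cases:*

*(a) $V=E'f$, with $\mathfrak m=\mathfrak m_I:=T^{-3/2}\mathbb E[\Xi\Xi']F$;*

*(b) $V=W_oA-W_*\Lambda$, with $\mathfrak m=\mathfrak m_*:=T^{-3/2}\{\mathbb E[\Xi W_*\Xi']F-\mathbb E[\Xi W_*\mathcal P(\Xi'\Xi)]W_*\Lambda\}$.*

*Proof.* Let $\zeta_j$ be the sum of the $|c_{kl}|$ and $\|h_k\|$ over the group of $j$. By Lemma C.1(a), $\mathbb E\zeta_j^6\le CT^{-3}$. We claim that $V=V_1+V_2+V_3$, where for $m=1,2$ the entries in row $j$ of $V_m$ are polynomials of degree $m$ as in Lemma C.4, and row $j$ of $V_3$ has norm at most $C\zeta_j^3$.

In case (a), take $V_1=V$ and $V_2=V_3=0$. In case (b), suppose first that $\zeta_j$ is below a small fixed constant. By Assumption 5, the corresponding block of $W_o$ is then the inverse of that block of $\Gamma+\Upsilon-E'ff'E$. Row $j$ of $V$ is thus a smooth function of the $c_{kl}$ and $h_k$, vanishing at zero and with uniformly bounded derivatives. Let $V_1$ and $V_2$ be its linear and quadratic Taylor terms, so that
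$$V_1=W_*E'f-W_*\mathcal P(\Upsilon)W_*\Lambda.$$
If $\zeta_j$ exceeds the constant, the $j$th rows of $V$, $V_1$ and $V_2$ are each at most $C\zeta_j^3$. This proves the claim. In both cases $\mathbb E[EV_1]$ is the matrix $\mathfrak m$ in the statement.

Since $\|V_3\|_F=O_P(\sqrt nT^{-3/2})$, Lemma C.2(b) gives $U'UV_3=O_R(s\vartheta T^{-3/2})=O_R(s\vartheta\rho)$.

For $m=1,2$, put $\mathfrak m_m=\mathbb E[EV_m]$. The row sums of $\Gamma$ are bounded, so $\Gamma V_m=O_R(T^{-m/2})$. Lemma C.4 gives $\|\mathfrak m_m\|_F\le CnT^{-(m+1)/2}$ and
$$\Upsilon V_m=E'\mathfrak m_m+O_R(\sqrt n/T),\qquad f'EV_m=f'\mathfrak m_m+O_P(\sqrt n/T).$$
By (A.1),
$$U'UV_m=E'M_F\mathfrak m_m+O_R(T^{-1/2}+\sqrt n/T).$$
Finally, $E'M_F\mathfrak m_2=O_R(n/T^2)$ by Lemma C.2(a). The first inequality in (A.3) now gives (B.6). $\square$
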